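# Bounded Clusters with Slightly Faster Processors Match Global Scheduling of Constrained Deadline Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based scheduling confines each task to a small group of processors. We study what this restriction costs for constrained deadline sporadic tasks on $m$ identical processors, when preemption and migration inside a cluster are free. We show that the cost vanishes as the cluster size $k$ grows, at a rate that depends neither on $m$ nor on the tasks. Any task system that is feasible on $m$ unit-speed processors can be divided, in polynomial time, among physical clusters of at most $k$ processors so that every cluster is feasible at speed $1+O((\log k/k)^{1/6})$. If the system is online schedulable, then so is every cluster at this speed. Each cluster runs a private copy of the given global scheduler and observes only its own job releases. Conversely, virtual clusters with concurrency at most $k$ and with supplies fixed in advance can need speed $1+(1-o(1))/\sqrt{2\pi k}$. The worst-case cost of clustering is therefore a speed factor of $1+k^{-\Theta(1)}$, for physical clusters and for such virtual clusters alike. We also show that a constant factor more processors cannot replace the extra speed, and that the upper bound fails for periodic tasks with offsets. The upper bound is asymptotic and its constants are large.

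## 1 Introduction

Global scheduling lets every task use every processor. It is the most powerful way to use a multiprocessor, but it needs platform-wide decisions and platform-wide migration. Partitioned scheduling needs neither, but it can require processors that are almost twice as fast. Cluster-based scheduling lies between the two. A *physical* cluster owns a fixed set of processors. A *virtual* cluster receives a share of the platform, with a bound on the number of processors that it may use at once.

Easwaran, Shin and Lee [2009] proposed virtual clustering for constrained deadline sporadic tasks, as a way to recover the capacity that partitioning loses. For implicit deadlines they showed that nothing need be lost: their algorithm VC-IDT is optimal and uses virtual clusters of concurrency one. For constrained deadlines they gave a sufficient test for a given task-cluster mapping. This leaves open the question behind their framework. With the right mapping, how close do clusters of size $k$ come to the best global scheduler?

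**Motivating example.** Write a task as $(T,C,D)$, giving its period, execution requirement and relative deadline. For a small $\eta>0$, consider the tasks $\tau_i=(2^{i+1},(1-\eta)2^i,2^i)$, $i=1,\dots,n$. Each task needs almost a whole processor for up to half of the time. All $n$ tasks can be active together, but their time scales differ, so large overlaps are brief. We will see that $n/2+o(n)$ processors suffice under global scheduling.

Now divide these processors into clusters of size $k$. Some cluster receives about $2k$ tasks or more. The number of its active tasks fluctuates by about $\sqrt k$, and it cannot exchange capacity with other clusters. It therefore loses a fraction of order $1/\sqrt k$ of its capacity.

The example also shows why an upper bound is not immediate. No two tasks are alike, so we cannot give each cluster a scaled copy of the system. Moreover, balancing utilization or density is not enough in general, because neither quantity determines schedulability.

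**Simulating the platform in a cluster.** Our approach needs no characterization of schedulability. With $q$ clusters, each cluster simulates a global scheduler for the *whole* task system, on releases of its own choosing. It then passes a $1/q$ share of the simulated service to its real tasks. When a task has many similar tasks in the system, its releases are copied by $q$ of them. The remaining tasks are served from a pool, which is filled by simulated periodic tasks with shorter deadlines. An overlap bound shows that the pool is rarely overdrawn, whatever the real releases are.

**Contributions.** All results concern identical processors and preemptive scheduling without overheads.

First, we show that physical clusters of at most $k$ processors match any global scheduler of constrained deadline sporadic tasks at speed $1+O((\log k/k)^{1/6})$ (Theorems 1 and 2). Thus clusters of $O(\varepsilon^{-6}\log(1/\varepsilon))$ processors suffice for speed $1+\varepsilon$ on a platform of any size. Clairvoyant global schedulers are matched by clairvoyant cluster schedulers, and online ones by online ones. The mapping is computed in polynomial time from the task parameters alone. The intra-cluster schedulers use the global scheduler as a subroutine, and we do not show how to find that scheduler efficiently. To our knowledge, no bound below 2 that holds for all $m$ was known for any fixed cluster size.

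Second, we show that virtual clusters of concurrency $k$ with fixed supplies cannot guarantee any speed below
$$\gamma_k=\Big(1-\frac{k^ke^{-k}}{k!}\Big)^{-1}=1+\frac{1+o(1)}{\sqrt{2\pi k}},$$
or any speed below 2 when $k=1$ (Theorem 3). Hence speed $1+\varepsilon$ requires clusters of size $\Omega(\varepsilon^{-2})$. In particular, the optimality of VC-IDT does not extend to constrained deadlines for any fixed concurrency.

Third, we show that two features of the upper bound are necessary. At unit speed, bounded clusters can need arbitrarily many times more processors than global scheduling (Theorem 4). For periodic tasks with offsets, physical clusters can need speed $m/k$ (Theorem 5).

## 2 Task and resource models

### 2.1 Task and platform models

**Task model.** A task system $\mathcal T$ is a finite set of sporadic tasks $\tau_i=(T_i,C_i,D_i)$ with $0<C_i\le D_i\le T_i$. A *release pattern* gives each task $\tau_i$ a set of real release times in $[0,\infty)$, any two of which are at least $T_i$ apart. A job released at $r$ must receive $C_i$ units of service in its *window* $[r,r+D_i)$. A task is *open* at time $t$ if $t$ lies in one of its windows, whether or not that job has finished.

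The *density* of $\tau_i$ is $\delta_i=C_i/D_i$, and its *activity* is $p_i=D_i/T_i$. Both lie in $(0,1]$. The activity of a set of tasks is the sum of their activities. In statements about running time, the parameters are rationals written in binary. We write $x^+=\max\{x,0\}$.

**Platform and schedulers.** We describe schedules by execution rates.

**Definition 1.** An *$(a,B)$-scheduler* for $\mathcal T$ maps each release pattern to measurable rates $x_i:[0,\infty)\to[0,a]$ such that

1. $\sum_i x_i(t)\le B$ for all $t$,
2. $x_i(t)=0$ when $\tau_i$ is not open, and
3. $\int_I x_i\ge C_i$ for every window $I$ of $\tau_i$.

The scheduler is *online* if, for every $t$, the rates on $[0,t]$ depend only on the releases in $[0,t]$. The system is *feasible* on $m$ processors of speed $s$ if it has an $(s,sm)$-scheduler. It is *online schedulable* if it has an online one.

Every ordinary preemptive scheduler gives such rates. Conversely, an $(s,sm)$-scheduler gives an ordinary one at any speed $s'>s$. Cut time into slots of length $\Delta$. In each slot, use the wrap-around rule of McNaughton [1959] to give every task $s'/s$ times the service that its rate gave it in the previous slot. Each job then receives at least $(s'/s)(C_i-2s\Delta)$ units within its window, which is enough for small $\Delta$. This conversion keeps an online scheduler online.

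### 2.2 Cluster resource model

**Definition 2.** A *virtual clustering with concurrency $k$* on $m$ processors is a partition of $\mathcal T$ into any number of clusters $\mathcal T_c$, together with measurable *supplies* $\sigma_c:[0,\infty)\to[0,k]$ such that $\sum_c\sigma_c(t)\le m$ for all $t$. The supplies do not depend on the release pattern. The clustering is *feasible at speed $s$* if, for every cluster and every release pattern, all deadlines can be met by rates with $0\le x_i(t)\le s$ and $\sum_{\tau_i\in\mathcal T_c}x_i(t)\le s\,\sigma_c(t)$.

Physical clustering is the case in which every supply is a constant integer. The definition also covers the multiprocessor periodic resource (MPR) interfaces $\langle\Pi,\Theta,m'\rangle$ of Easwaran et al. [2009] with $m'\le k$. There the supplies come from a schedule of periodic interface tasks, which does not depend on the sporadic releases.

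Some restriction on the supplies is needed. If they could react freely to releases, then one cluster per task would reproduce any global schedule.

## 3 Related work

**Multiprocessor scheduling.** For constrained deadline sporadic tasks, feasibility does not imply online schedulability [Fisher et al., 2010]. We therefore treat both notions. Bonifaci and Marchetti-Spaccamela [2012] gave exact tests for both in discrete time, with doubly and singly exponential running times respectively.

Global EDF meets all deadlines at speed $2-1/m$ whenever the jobs are feasible on $m$ unit-speed processors [Phillips et al., 2002]. For partitioned EDF, Chen and Chakraborty [2011] proved a speedup bound of $2.6322-1/m$. Later refinements remain above $2.5$ for large $m$ [Han et al., 2018; Liu et al., 2021]. Chen et al. [2018] used geometrically growing deadlines to show that a little speed can be worth many processors. Their tasks have no laxity, so they also need many unit-speed processors under global scheduling. Theorem 4 separates clustered from global scheduling at equal speed.

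For finite job sets, Kalyanasundaram and Pruhs [2001] showed that migration can be removed with a constant factor more processors. Megow and Zondervan [2026] proved that $2m-1$ processors, or speed 2, suffice. These results place individual jobs with knowledge of all releases. A task-cluster mapping must be chosen once and must work for every release pattern.

**Cluster-based and hierarchical scheduling.** Calandrino et al. [2007] proposed physical clusters to reduce overheads on large platforms. For implicit deadlines, utilization bounds as a function of the cluster size were given by Andersson and Tovar [2006] and Qi et al. [2010]. In that case feasibility depends on utilization alone. If $k$ divides $m$, assigning each task to the least utilized cluster already gives speed $1+1/k$. Theorem 3 shows that constrained deadlines behave differently.

Virtual clusters were introduced by Shin et al. [2008] and Easwaran et al. [2009]. Other supply models were studied by Leontyev and Anderson [2008] and Bini et al. [2009]. These studies analyze given components. They do not bound the loss of the best task-cluster mapping for hard constrained deadlines.

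**Techniques.** Serving a block of sorted tasks by the preceding block adapts the linear grouping of Fernandez de la Vega and Lueker [1981]. Our overlap bound is an exponential moment estimate in the spirit of John and Nirenberg [1961]. The constant $\gamma_k$ is known in another setting as the correlation gap of the uniform matroid of rank $k$ [Yan, 2011].

## 4 Overlap bound for a component

In this section we bound the number of tasks that are open at the same time. The bound applies when the deadlines are spread over different time scales.

**Definition 3.** A set of tasks $\mathcal S$ is *$b$-sparse* if $\sum_{\tau_i\in\mathcal S:\,D_i\le t}D_i\le bt$ for all $t>0$.

Every subset of a $b$-sparse set is $b$-sparse. The following lemma shows that the number of open tasks in a sparse set is rarely much above its activity. It assumes no randomness in the releases.

**Lemma 1.** *Let $0<\varepsilon\le1/100$, $0<\eta\le1/2$ and $b\ge1$. Let $\mathcal S$ be $b$-sparse with activity at most $P$, and let*
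$$Q\ge(1+3\varepsilon)P+\frac{3b}{\varepsilon}\ln\frac2\eta .$$
*Fix any release pattern, and let $N(t)$ be the number of tasks of $\mathcal S$ open at $t$. Let $I$ be an interval whose length $|I|$ is at least every deadline in $\mathcal S$. Then*

*(a) the set $\{t\in I:N(t)\ge Q\}$ has measure at most $\eta|I|$, and*

*(b) $\int_I(N-Q)^+\le\eta Q|I|$.*

*Proof.* Number the tasks of $\mathcal S$ by nondecreasing deadline, and put $D_0=0$. Let $\chi_i(t)$ be 1 if $\tau_i$ is open at $t$ and 0 otherwise, and let $N_j=\sum_{i\le j}\chi_i$. Define
$$\theta=\frac{\varepsilon}{2b},\qquad \beta=1-\varepsilon,\qquad \alpha_j=\frac1\beta\prod_{i\le j}\Big(1+\frac{\theta p_i}{\beta}\Big).$$
We prove by induction on $j$ that
$$\int_I(1+\theta)^{N_j}\le\alpha_j|I|\quad\text{for every interval } I \text{ with }|I|\ge D_j. \tag{1}$$
For $j=0$ this holds because $\alpha_0\ge1$. For $j\ge1$, telescoping gives
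$$(1+\theta)^{N_j}=1+\theta\sum_{i\le j}\chi_i\,(1+\theta)^{N_{i-1}}.$$
At most $(|I|+D_i)/T_i+1\le|I|/T_i+2$ windows of $\tau_i$ meet $I$. Each has length $D_i\ge D_{i-1}$, so by induction the integral of $(1+\theta)^{N_{i-1}}$ over it is at most $\alpha_{i-1}D_i$. Hence
$$\frac1{|I|}\int_I(1+\theta)^{N_j}\le1+\sum_{i\le j}\theta p_i\alpha_{i-1}+\frac{2\theta}{|I|}\sum_{i\le j}\alpha_{i-1}D_i .$$
Since $\theta p_i\alpha_{i-1}=\beta(\alpha_i-\alpha_{i-1})$, the first sum equals $\beta\alpha_j-1$. By sparsity, the last term is at most $2\theta b\alpha_j=\varepsilon\alpha_j$. The right side is thus at most $\alpha_j$, which proves (1).

Now let $\kappa=\ln(1+\theta)\ge\theta-\theta^2/2\ge\beta\theta$. We have $\alpha_{|\mathcal S|}\le\beta^{-1}e^{\theta P/\beta}$ and $\beta^{-2}\le1+3\varepsilon$. Therefore
$$\frac1{|I|}\int_Ie^{\kappa(N-Q)}\le\frac1\beta\exp\Big(-\beta\theta\big(Q-\beta^{-2}P\big)\Big)\le\frac1\beta\Big(\frac\eta2\Big)^{3\beta/2}\le\eta .$$
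Part (a) follows because the integrand is at least 1 wherever $N\ge Q$. Part (b) follows from $x^+\le e^{\kappa x}/\kappa$ and $1/\kappa\le3b/\varepsilon\le Q$. ∎

## 5 Physical cluster generation

In this section we divide $\mathcal T$ into $q$ clusters, each of which needs little more than a $1/q$ share of the platform. Throughout the section, $J\ge100$ is an integer and
$$\varepsilon=1/J,\qquad\rho=1+\varepsilon,\qquad b=(J+1)^2 .$$

### 5.1 Rounding task parameters

Let $\hat D_i$ be the largest integer power of $\rho$ that is at most $D_i$. Let $\hat\delta_i$ be the largest integer power of $\rho$ that is at most $\delta_i/\rho$. Put $\hat C_i=\hat\delta_i\hat D_i$. The *rounded system* $\hat{\mathcal T}$ consists of the tasks $(T_i,\hat C_i,\hat D_i)$. By construction,
$$D_i/\rho<\hat D_i\le D_i,\qquad C_i/\rho^3<\hat C_i\le C_i/\rho .$$

**Lemma 2.** *(a) If $\mathcal T$ has a $(1,m)$-scheduler, then so does $\hat{\mathcal T}$.*

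*(b) If a subset of $\hat{\mathcal T}$ has an $(a,B)$-scheduler, then the corresponding subset of $\mathcal T$ has a $(\rho^3a,\rho^3B)$-scheduler.*

*Both statements also hold for online schedulers.*

*Proof.* (a) Given a release pattern for $\hat{\mathcal T}$, multiply all release times by $\rho$. The result is a release pattern for $\mathcal T$. Let $x_i$ be the rates for it, and set $\hat x_i(t)=x_i(\rho t)$. A job released at $r$ is served only in $[r,r+D_i/\rho)$, which lies inside its rounded window. It receives at least $C_i/\rho\ge\hat C_i$ units there. If the given scheduler is online, then $\hat x_i$ on $[0,t]$ depends only on the stretched releases in $[0,\rho t]$, that is, on the original releases in $[0,t]$.

(b) Multiply all rates by $\rho^3$. Each original window contains the rounded one. ∎

In Sections 5.2 and 5.3 we work with the rounded system and omit the hats. Thus every deadline is a power of $\rho$, and every density is $\rho^{-j}$ for an integer $j\ge1$.

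### 5.2 Task-cluster mapping

Two tasks have the same *type* if they have the same deadline and the same density. Sort the tasks of each type by nondecreasing period. Cut the sorted list into *blocks* $1,2,\dots$ of $q$ tasks each, where the last block may be smaller. Within each type:

- the tasks in blocks $1,\dots,J+1$ are *head* tasks;
- the head tasks in blocks $1,\dots,J$ are also called *feeders*;
- the tasks in blocks $J+2,J+3,\dots$ are *tail* tasks.

**Definition 4 (Mapping).** The tasks of each block go to distinct clusters. For a tail block the choice is arbitrary.

Head blocks are assigned separately for each density, in nondecreasing order of deadline. The *load* of a cluster is the activity of the head tasks of that density that it has received so far. Within a block, the task of largest activity goes to the cluster of smallest load, the task of second largest activity to the cluster of second smallest load, and so on.

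The following lemma lists the properties of this mapping that we use.

**Lemma 3.** *Fix a density $\delta$ and an interval $G$ of deadline values. Consider only tasks with density $\delta$ and deadline in $G$, and let $qF$ be the activity of the feeders among them. Then*

*(a) these feeders form a $qb$-sparse set, and*

*(b) the head tasks in any one cluster form a $b$-sparse set with activity at most $(1+\varepsilon)F+2$.*

*Proof.* The powers of $\rho$ that are at most $t$ sum to at most $t\rho/(\rho-1)=(J+1)t$. For each deadline there are at most $qJ$ feeders, and each cluster has at most $J+1$ head tasks. This proves both sparsity claims.

We next show that any two loads always differ by at most 1. Pad each block to size $q$ with tasks of activity 0. Suppose two clusters have loads $a\le a'\le a+1$ and receive activities $p\ge p'$. The new difference is $(a'-a)-(p-p')$, which lies in $[-1,1]$.

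Hence, after every block, each load is within 1 of the average load. The blocks with deadline in $G$ are assigned consecutively. From them a cluster therefore receives at most a $1/q$ share of their activity, plus 2.

Finally, if block $J+1$ of a type is nonempty, then the $J$ earlier blocks are full and their periods are no larger. So the activity of block $J+1$ is at most $1/J$ times that of the feeders of its type. The head tasks under consideration thus have total activity at most $(1+\varepsilon)qF$. ∎

### 5.3 Intra-cluster scheduling

Suppose that the rounded system has a $(1,m)$-scheduler $\mathcal A$. We construct a scheduler for one fixed cluster.

**Groups.** For each density $\delta$ define
$$\eta_\delta=\varepsilon\delta,\qquad W_\delta=\frac{3b}{\varepsilon^2}\ln\frac{2}{\eta_\delta},\qquad Q_\delta=(1+8\varepsilon)W_\delta .$$
We drop the subscript when the density is fixed. Note that $\varepsilon W\ge300b$.

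Scan the deadlines that occur with density $\delta$ in increasing order, and collect them into *groups* $1,2,\dots$. Close a group as soon as its feeders have activity at least $qW$. Let $qF_g$ be the activity of the feeders of group $g$. One deadline adds at most $J\le\varepsilon W$ to $F_g$. Hence $F_g\le(1+\varepsilon)W$ for every group, and $F_g\ge W$ for every group except possibly the last.

By Lemma 3, the cluster's head tasks in one group have activity at most $(1+\varepsilon)^2W+2\le(1+3\varepsilon)W$. Also,
$$(1+3\varepsilon)^2W+\frac{3b}{\varepsilon}\ln\frac2\eta=(1+7\varepsilon+9\varepsilon^2)W\le Q .$$
Lemma 1 therefore applies, with $\eta=\varepsilon\delta$, in two ways:

- **(H)** to any subset of the cluster's head tasks in one group, with sparsity $b$ and threshold $Q$;
- **(F)** to all feeders of one group, with sparsity $qb$ and threshold $qQ$.

**Simulated releases.** The cluster keeps a simulated copy of every task in the system, including its own tasks. It runs $\mathcal A$ on these copies with the following releases, and no others.

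1. The copy of each feeder $\tau_i$ releases jobs at $0,T_i,2T_i,\dots$.
2. Whenever a real tail task of the cluster releases a job, the copies of all $q$ tasks in the preceding block of its type release jobs at the same time.

This is a valid release pattern. A block used in rule 2 is full. Its number is at least $J+1$, so it contains no feeders. It follows only one real task, and its periods are at most the period of that task.

Let $x_i(t)$ be the simulated rates. For a fixed density, let $Y_g(t)$ be the sum of $x_i(t)$ over the feeders of group $g$. Define
$$y_0(t)=\delta,\qquad y_g(t)=\min\Big\{1,\frac{Y_g(t)}{qQ}\Big\}\quad(g\ge1).$$

**Real rates.** The real tasks of the cluster are served as follows.

1. A tail task receives the average of the $q$ simulated rates of the preceding block.
2. The cluster's head tasks in group $g$ of a given density are listed by nondecreasing deadline, with ties broken in a fixed way. At time $t$, the first $\lfloor Q\rfloor$ open tasks in this list (or all open ones, if there are fewer) each receive rate $y_{g-1}(t)$. The others receive rate 0.

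The next two lemmas show that these rates almost meet every requirement, and that their total is small.

**Lemma 4.** *Every job of every task $\tau_i$ in the cluster receives at least $(1-11\varepsilon)C_i$ units of service in its window.*

*Proof.* A tail job has the same window and the same requirement as the $q$ simulated jobs released with it. So it receives at least $C_i$.

Consider a head job of density $\delta$ in group $g$, with window $I$. Its requirement is $\delta|I|$. We first show that
$$\int_Iy_{g-1}\ge(1-10\varepsilon)\,\delta|I|. \tag{2}$$
This is clear for $g=1$. Let $g\ge2$. Then $F_{g-1}\ge W$, and every deadline in group $g-1$ is less than $|I|$. A feeder $\tau_j$ of that group has at least $(|I|-D_j)/T_j-1\ge|I|/T_j-2$ simulated windows inside $I$. It receives at least $\delta D_j$ in each. Summing over these feeders and using their $qb$-sparsity,
$$\int_IY_{g-1}\ge\delta\sum_j\big(p_j|I|-2D_j\big)\ge\delta q(W-2b)|I|\ge(1-\varepsilon)\,\delta qW|I| .$$
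Let $N(t)$ be the number of these feeders that are open in the simulation. Simulated rates are at most 1, so $Y_{g-1}\le N$. Hence
$$qQ\,y_{g-1}=Y_{g-1}-(Y_{g-1}-qQ)^+\ge Y_{g-1}-(N-qQ)^+ .$$
By (F) and Lemma 1(b), the integral of $(N-qQ)^+$ over $I$ is at most $\varepsilon\delta qQ|I|$. It follows that
$$\int_Iy_{g-1}\ge\Big(\frac{1-\varepsilon}{1+8\varepsilon}-\varepsilon\Big)\delta|I|\ge(1-10\varepsilon)\,\delta|I|,$$
which is (2).

Now consider the tasks in the list of group $g$, up to and including the task of our job. All their deadlines are at most $|I|$. The job is denied the rate $y_{g-1}(t)$ only when more than $Q$ of these tasks are open. By (H) and Lemma 1(a), this happens for a total time of at most $\varepsilon\delta|I|$. Since $y_{g-1}\le1$, the job loses at most $\varepsilon\delta|I|$ units of the service in (2). ∎

**Lemma 5.** *Each real rate is at most 1. At every time, the real rates sum to at most $m/q+A$, where $A=5\varepsilon^{-5}\ln(1/\varepsilon)$.*

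*Proof.* The first claim is immediate. A tail task receives $1/q$ times the total simulated rate of one block. The head tasks of a group $g\ge2$ together receive at most $Qy_{g-1}\le Y_{g-1}/q$, which is $1/q$ times the total simulated rate of the feeders of group $g-1$. All these sets of simulated tasks are disjoint. So the rates counted so far sum to at most $m/q$.

The first group of density $\delta$ receives at most $\delta Q_\delta$. To sum over densities we use
$$\sum_{j\ge1}\rho^{-j}=\frac1\varepsilon,\qquad \sum_{j\ge1}j\rho^{-j}=\frac{\rho}{\varepsilon^2},\qquad \ln\rho\le\varepsilon,\qquad b=\frac{\rho^2}{\varepsilon^2}.$$
These give
$$\sum_\delta\delta Q_\delta\le(1+8\varepsilon)\frac{3b}{\varepsilon^2}\sum_{j\ge1}\rho^{-j}\Big(\ln\frac2\varepsilon+j\ln\rho\Big)\le\frac{3(1+8\varepsilon)\rho^2}{\varepsilon^5}\Big(\ln\frac2\varepsilon+\rho\Big).$$
For $\varepsilon\le1/100$ we have $3(1+8\varepsilon)\rho^2\le3.4$ and $\ln(2/\varepsilon)+\rho\le1.4\ln(1/\varepsilon)$. The sum is therefore at most $A$. ∎

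### 5.4 Speedup bounds

We now return to the original task system. The following theorem says that its processor requirement can be divided into $q$ equal parts. The additive error depends on $\varepsilon$ only.

**Theorem 1.** *Let $q\ge1$ and $1/\varepsilon\ge100$ be integers, and let $s=1+16\varepsilon$ and $A=5\varepsilon^{-5}\ln(1/\varepsilon)$. Let $\mathcal T_1,\dots,\mathcal T_q$ be the partition of a constrained deadline sporadic task system $\mathcal T$ obtained by applying Definition 4 to its rounded system. If $\mathcal T$ has a $(1,m)$-scheduler, then every $\mathcal T_c$ has an $\big(s,\ s(m/q+A)\big)$-scheduler. If the former is online, then so is the latter.*

*Proof.* Lemma 2(a) gives a $(1,m)$-scheduler for the rounded system. Construct the real rates of Section 5.3 and divide them by $1-11\varepsilon$. By Lemma 4, they now meet all deadlines of the rounded cluster. Apply Lemma 2(b). In total, the bounds of Lemma 5 are multiplied by $\rho^3/(1-11\varepsilon)$, which is at most $1+16\varepsilon$ for $\varepsilon\le1/100$.

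The simulated releases in $[0,t]$ depend only on the cluster's real releases in $[0,t]$. The real rates at $t$ depend only on the simulated rates at $t$ and on which real tasks are open at $t$. So the construction preserves the online property. ∎

**Algorithm complexity.** The mapping consists of rounding, sorting and the greedy step of Definition 4. The rounded parameters have length polynomial in the input size and $J$. The mapping is thus computed in time polynomial in the input size, $q$ and $J$. It does not depend on the global scheduler.

Our main result follows by choosing $\varepsilon$ to suit the cluster size.

**Theorem 2.** *There is an absolute constant $c_0$ for which the following holds. Let $m\ge k\ge2$ be integers, and let*
$$s_k=1+c_0\Big(\frac{\ln k}{k}\Big)^{1/6}.$$
*Given a constrained deadline sporadic task system $\mathcal T$, one can in polynomial time divide the $m$ processors into physical clusters of size at most $k$, and assign the tasks to these clusters, so that:*

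*(a) if $\mathcal T$ is feasible on $m$ unit-speed processors, then every cluster is feasible on its own processors at speed $s_k$;*

*(b) if $\mathcal T$ is online schedulable on $m$ unit-speed processors, then every cluster is online schedulable on its own processors at speed $s_k$.*

*Proof.* We may assume $m\le|\mathcal T|$, since otherwise each task can have its own processor. Let $q=\lceil m/k\rceil$, so that $k/2<m/q\le k$. Give each cluster $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ processors. These sizes are at most $k$, and at least $\lfloor k/2\rfloor\ge k/3$. By Theorem 1, it suffices to use speed
$$(1+16\varepsilon)\frac{m/q+A}{\lfloor m/q\rfloor}\le(1+16\varepsilon)\Big(1+\frac{3(1+A)}{k}\Big).$$
Take $1/\varepsilon=\max\{100,\lceil(k/\ln k)^{1/6}\rceil\}$. Then $\varepsilon\le(\ln k/k)^{1/6}$ and $A=O\big((k/\ln k)^{5/6}\ln k\big)$. So $(1+A)/k=O\big((\ln k/k)^{1/6}\big)$, and the bound follows. ∎

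Part (a) can be combined with any standard intra-cluster scheduler that has a speedup bound. The simulation is then used only in the analysis.

**Corollary 1.** *If $\mathcal T$ is feasible on $m$ unit-speed processors, then the mapping of Theorem 2, with global EDF inside each cluster, meets all deadlines at speed $2s_k$.*

*Proof.* Each cluster has ordinary preemptive schedules at every speed $s'>s_k$. By the bound of Phillips et al. [2002] stated in Section 3, EDF succeeds on a cluster of $m'$ processors at speed $(2-1/m')s'$. Choose $s'$ so that this equals $2s_k$. ∎

**Discussion.** If every cluster is feasible at some speed, then so is the whole system, and the same holds for online schedulability. Theorem 2 therefore also reduces both decision problems from $m$ processors to at most $k$ processors, in polynomial time and within a speed factor $s_k$. Part (b) has a further consequence. A cluster's scheduler never learns of releases in other clusters, so this information is worth at most the factor $s_k$.

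## 6 Limits of cluster-based scheduling

In this section we show that the cluster size must grow polynomially in $1/\varepsilon$, even for virtual clusters. We then show that Theorem 2 needs both the extra speed and the sporadic model.

### 6.1 A task system that is hard to divide

For integers $n\ge1$ and $h\ge2$, and for $0<\eta\le1/2$, let $\mathcal H(n,h,\eta)$ consist of the tasks
$$\tau_i=\big(h2^i,\ (1-\eta)2^i,\ 2^i\big),\qquad i=1,\dots,n .$$
The following lemma shows that global scheduling handles this system at almost full utilization.

**Lemma 6.** *Fix $h$, $\eta$ and $0<\varepsilon\le1/100$. For all large $n$, global deadline monotonic scheduling meets all deadlines of $\mathcal H(n,h,\eta)$ on $m=\lfloor(1+4\varepsilon)n/h\rfloor$ unit-speed processors.*

*Proof.* The system is 2-sparse and has activity $n/h$. For large $n$ we have $m\ge(1+3\varepsilon)n/h+(6/\varepsilon)\ln(2/\eta)$, so Lemma 1 applies with $Q=m$.

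Suppose by induction that $\tau_1,\dots,\tau_{i-1}$ meet their deadlines. Then they execute only while open, so a job of $\tau_i$ waits only when at least $m$ of them are open. By Lemma 1(a), it waits for at most $\eta D_i=D_i-C_i$ time units within its window. ∎

The next lemma gives a condition that the supply of every cluster must satisfy. Let $H=h2^n$. The *bandwidth* of a cluster with supply $\sigma$ is $w=\frac1H\int_0^H\sigma$.

**Lemma 7.** *Consider a virtual clustering of $\mathcal H(n,h,\eta)$ that is feasible at speed $s$. Suppose a cluster has $\nu$ tasks and bandwidth $w$, and let $\lambda=\nu/h$. If $N$ is binomial with $\nu$ trials and success probability $1/h$, then*
$$(1-\eta)\lambda\le s\,\mathbb E\min\{N,w\}. \tag{3}$$

*Proof.* Give each task $\tau_i$ of the cluster an independent offset, uniform on $\{0,2^i,\dots,(h-1)2^i\}$. Starting at its offset, let it release $H/T_i$ jobs spaced $T_i$ apart. All windows lie in $[0,H)$, and the total requirement is $(1-\eta)\lambda H$.

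At each $t\in[0,H)$, the number $N(t)$ of open tasks has the distribution of $N$. The total rate given to open tasks at $t$ is at most $s\min\{N(t),\sigma(t)\}$. Integrating and taking expectations,
$$(1-\eta)\lambda\le\frac sH\int_0^H\mathbb E\min\{N,\sigma(t)\}\,dt .$$
The function $x\mapsto\mathbb E\min\{N,x\}$ is concave, so Jensen's inequality gives (3). ∎

### 6.2 Speed required by virtual clusters

**Theorem 3.** *Let $k\ge1$ and $\gamma_k=(1-k^ke^{-k}/k!)^{-1}$. Suppose that $0<s<\gamma_k$, or that $k=1$ and $0<s<2$. Then there are an integer $m\ge k$ and a constrained deadline sporadic task system such that*

*(a) global deadline monotonic scheduling meets all its deadlines on $m$ unit-speed processors, but*

*(b) no virtual clustering of it with concurrency $k$ on $m$ processors is feasible at speed $s$.*

*Proof.* Take $\mathcal H(n,h,\eta)$ and $m$ as in Lemma 6, so that (a) holds. We will choose $\varepsilon$, $\eta$ and $1/h$ small depending on $k$ and $s$, and then $n$ large.

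Suppose that a feasible clustering exists. Its bandwidths sum to at most $m\le(1+4\varepsilon)n/h$, and its values of $\lambda$ sum to $n/h$. So some nonempty cluster satisfies
$$w\le(1+4\varepsilon)\lambda,\qquad 0<w\le k, \tag{4}$$
where positivity follows from (3).

*The bound $\gamma_k$.* Let $Z_x$ denote a Poisson variable with mean $x$. By the coupling of Le Cam [1960], $N$ and $Z_\lambda$ can be defined together so that they differ with probability at most $\nu/h^2=\lambda/h$. Put $v=w/(1+4\varepsilon)$, so that $0<v\le\min\{\lambda,k\}$. Then
$$\mathbb E\min\{N,w\}\le(1+4\varepsilon)\,\mathbb E\min\{Z_\lambda,v\}+k\lambda/h. \tag{5}$$

Let $f(x)=\mathbb E\min\{Z_x,v\}$. Its derivative is $\mathbb E[\min\{Z_x+1,v\}-\min\{Z_x,v\}]$, which is nonincreasing in $x$. Thus $f$ is concave with $f(0)=0$, and so $f(\lambda)/\lambda\le f(v)/v$.

Write $\pi_j=\Pr[Z_v=j]$. Since $j\pi_j=v\pi_{j-1}$,
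$$v-f(v)=\sum_{j>\lfloor v\rfloor}(j-v)\pi_j=v\,\pi_{\lfloor v\rfloor}=v\max_j\pi_j .$$
The variable $Z_k$ is distributed as the sum of $Z_v$ and an independent $Z_{k-v}$. Hence $\Pr[Z_k=k]\le\max_j\pi_j$, and
$$f(\lambda)/\lambda\le1-\Pr[Z_k=k]=1/\gamma_k .$$
Combining this with (3) and (5) gives
$$\frac{1-\eta}{s}\le\frac{1+4\varepsilon}{\gamma_k}+\frac kh .$$
If $s<\gamma_k$, this fails when $\varepsilon$, $\eta$ and $1/h$ are small enough.

*The bound 2 for $k=1$.* Let $\tau_j$ have the largest deadline in the cluster that satisfies (4). Tile $[0,H)$ by intervals of length $2^j$. On one of them, say $I$, the average supply is at most $w$.

Release one job of $\tau_j$ with window $I$, and release the other tasks as in Lemma 7. Each of their windows is either inside $I$ or disjoint from it. For each of these tasks, the expected total length of its windows inside $I$ is $|I|/h$. Comparing demand and supply in $I$ gives
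$$sw\ge(1-\eta)\Big(1+\frac{\nu-1}{h}\Big)=(1-\eta)\Big(1-\frac1h+\lambda\Big).$$
By (4), $w\le1$ and $\lambda\ge w/(1+4\varepsilon)$. Therefore
$$s\ge(1-\eta)\Big(1-\frac1h+\frac1{1+4\varepsilon}\Big).$$
If $s<2$, this again fails when $\varepsilon$, $\eta$ and $1/h$ are small enough. ∎

By Stirling's formula, $\gamma_k=1+(1+o(1))/\sqrt{2\pi k}$. For instance, $\gamma_4\approx1.24$ and $\gamma_{16}\approx1.11$. The theorem allows clairvoyant intra-cluster schedulers and arbitrary fixed supplies. So no refinement of MPR interfaces can avoid this loss, as long as concurrency stays bounded and supplies do not react to releases.

### 6.3 Extra processors and periodic tasks

The following theorem shows that the extra speed in Theorem 2 cannot be traded for a constant factor more processors.

**Theorem 4.** *For all integers $k,R\ge1$, there are an integer $m$ and a constrained deadline sporadic task system that is online schedulable on $m$ unit-speed processors, but has no virtual clustering with concurrency $k$ on $Rm$ processors that is feasible at unit speed.*

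*Proof.* Apply Lemma 6 with $h=4R$, $\eta=h^{-2kh}$ and $\varepsilon=1/100$. Consider any cluster of a clustering that is feasible at unit speed. By (3), $(1-\eta)\lambda\le w\le k$, so $\nu\le2kh$. Using (3) again, together with $\mathbb EN=\lambda$ and $\Pr[N=\nu]=h^{-\nu}\ge\eta$, we get
$$\eta\lambda\ge\mathbb E(N-w)^+\ge\eta\,(\nu-w)^+ .$$
Thus $w\ge\nu-\lambda\ge\nu/2$. The bandwidths therefore sum to at least $n/2$. But $Rm\le1.04\,n/4<n/2$. ∎

The proof of Theorem 1 uses the freedom to choose simulated release times. A *periodic task with offset* $O_i$ has no such freedom, since it releases jobs exactly at $O_i,O_i+T_i,O_i+2T_i,\dots$. For these tasks, physical clusters cannot improve on the trivial speed $m/k$, at which a single cluster can do all the work. The proof encodes conflicts by congruences, as in the hardness proofs of Baruah et al. [1990].

**Theorem 5.** *Let $k$ divide $m$. There is a system of constrained deadline periodic tasks with offsets that is feasible on $m$ unit-speed processors, for which every assignment to $m/k$ physical clusters of size $k$ needs speed at least $m/k$.*

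*Proof.* Folkman [1970] proved that for all $q$ and $m$ there is a finite graph with no clique of size $m+1$, in which every $q$-coloring of the vertices has a monochromatic clique of size $m$. Take such a graph for $q=m/k$, and order its vertices.

Choose a distinct prime for each nonadjacent pair of vertices. Each vertex becomes a task with $C=D=1$, whose period is the product of the primes of the pairs that contain it. By the Chinese remainder theorem, we can choose integer offsets so that for each nonadjacent pair $u<v$, the offsets of $u$ and $v$ are respectively 0 and 1 modulo the prime of that pair.

Nonadjacent tasks never release jobs together. So at most $m$ jobs are released at any integer time, and the system is feasible. On the other hand, some cluster receives a clique of size $m$. The periods in a clique are pairwise coprime, so its tasks all release jobs at some common time. That cluster must then perform $m$ units of work in one time unit on $k$ processors. ∎

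## 7 Conclusions

We have compared cluster-based scheduling with the best global scheduling of constrained deadline sporadic tasks on identical processors. For clusters of size $k$, the worst-case speed factor lies between $1+\Omega(k^{-1/2})$ and $1+O((\log k/k)^{1/6})$. These bounds hold for physical clusters and for virtual clusters with fixed supplies, and for both feasibility and online schedulability. With any fixed speed margin, migration and scheduling decisions can thus be confined to groups of processors whose size does not grow with the platform.

We have not determined the exact exponent, and it may differ between feasibility and online schedulability. The constants in Theorem 1 are far too large for present cluster sizes, and our intra-cluster schedulers come with no bound on preemptions. Good bounds for small $k$, achieved by simple intra-cluster schedulers, remain open.

## References

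B. Andersson and E. Tovar. Multiprocessor scheduling with few preemptions. *RTCSA*, 2006.

S. Baruah, L. Rosier, and R. Howell. Algorithms and complexity concerning the preemptive scheduling of periodic, real-time tasks on one processor. *Real-Time Systems* 2(4), 1990.

E. Bini, M. Bertogna, and S. Baruah. Virtual multiprocessor platforms: specification and use. *RTSS*, 2009.

V. Bonifaci and A. Marchetti-Spaccamela. Feasibility analysis of sporadic real-time multiprocessor task systems. *Algorithmica* 63, 2012. arXiv:1004.2033.

J. Calandrino, J. Anderson, and D. Baumberger. A hybrid real-time scheduling approach for large-scale multicore platforms. *ECRTS*, 2007.

J.-J. Chen, N. Bansal, S. Chakraborty, and G. von der Brüggen. Packing sporadic real-time tasks on identical multiprocessor systems. *ISAAC*, 2018. arXiv:1809.04355.

J.-J. Chen and S. Chakraborty. Resource augmentation bounds for approximate demand bound functions. *RTSS*, 2011.

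A. Easwaran, I. Shin, and I. Lee. Optimal virtual cluster-based multiprocessor scheduling. *Real-Time Systems* 43(1), 2009. arXiv:2004.02439.

W. Fernandez de la Vega and G. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4), 1981.

N. Fisher, J. Goossens, and S. Baruah. Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible. *Real-Time Systems* 45, 2010.

J. Folkman. Graphs with monochromatic complete subgraphs in every edge coloring. *SIAM Journal on Applied Mathematics* 18(1), 1970.

X. Han, L. Zhao, Z. Guo, and X. Liu. An improved speedup factor for sporadic tasks with constrained deadlines under dynamic priority scheduling. arXiv:1807.08579, 2018.

F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14, 1961.

B. Kalyanasundaram and K. Pruhs. Eliminating migration in multi-processor scheduling. *Journal of Algorithms* 38(1), 2001.

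L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10(4), 1960.

H. Leontyev and J. Anderson. A hierarchical multiprocessor bandwidth reservation scheme with timing guarantees. *ECRTS*, 2008.

X. Liu, Z. Chen, X. Han, Z. Sun, and Z. Guo. Tighter bounds of speedup factor of partitioned EDF for constrained-deadline sporadic tasks. *RTSS*, 2021.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6(1), 1959.

N. Megow and B. Zondervan. The power of migration on identical machines is two. arXiv:2611.12034, 2026.

C. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32(2), 2002.

X. Qi, D. Zhu, and H. Aydin. A study of utilization bound and run-time overhead for cluster scheduling in multiprocessor real-time systems. *RTCSA*, 2010.

I. Shin, A. Easwaran, and I. Lee. Hierarchical scheduling framework for virtual clustering of multiprocessors. *ECRTS*, 2008.

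Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.
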